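\documentclass{article}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
\rule{\linewidth}{0.5mm}\\[0.4cm]
{\LARGE\bfseries Continuous Time Gathering of Chains of Agents with Bearing-Only Sensing:\\[0.2cm]
the Bisector Rule has Competitive Ratio $\Theta(\sqrt{\log N})$\\[0.4cm]}
\rule{\linewidth}{0.5mm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract}

Consider $N$ identical, memoryless agents linked in a closed chain, which may cross itself. Each agent senses only the directions of its two neighbors in the chain and moves at unit speed along the sum of the two unit vectors pointing to them. An agent that reaches the segment between its neighbors stays on it. If the smallest ball containing the agents has radius $R$, fully informed agents would gather in time $R$. We prove that the bisector rule gathers them within time $R(\sqrt{\pi\ln N}+2)$, in every dimension. The order $R\sqrt{\log N}$ is attained in the plane, and it cannot be improved by letting the speed, at most $1$, be any Lipschitz function of the angle between the two bearings. The same tight order holds for straightening a planar chain with fixed ends, where the previous bound had a factor $\log N$. For agents that instead see everybody within a fixed range, we exhibit trajectories of duration $\Omega(R\sqrt{\log N})$ in three dimensions, for every rule that reduces to the bisector rule on coplanar views. The planar fixed-range case remains open.

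\section{Introduction}

Agents that can tell only the directions of their neighbors can still meet. Bellaiche and Bruckstein \cite{BB} proved this for planar agents with a finite visibility range whose velocity is proportional to $u^++u^-$, the sum of the unit vectors toward their two extremal neighbors. Their proof follows the perimeter of the convex hull, and it also covers the constant speed version of the rule, due to Gordon, Wagner and Bruckstein \cite{GWB}. For $N$ agents of speed at most $1$, whose smallest enclosing ball has radius $R$, it bounds the gathering time by $O(NR)$. Agents that knew all positions would need time exactly $R$. The worst quotient of the two times is the \emph{competitive ratio} of a rule, and it measures the cost of such primitive sensing.

In this paper we determine this cost when the agents form a chain, possibly self-crossing, in which each agent senses only its predecessor and its successor. The answer is $\Theta(\sqrt{\log N})$. We prove the following.
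\begin{itemize}
\item The unit speed bisector rule gathers every closed chain, in every dimension, within time $R(\sqrt{\pi\ln N}+2)$ (Theorem \ref{th:upper}).
\item On some planar closed chains it needs time $\Omega(R\sqrt{\log N})$. So does every rule that moves the corners of the chain along their bisectors with a speed, at most $1$, that is a Lipschitz function of the angle (Theorem \ref{th:lower}). Motion along the bisector is forced for deterministic agents that have no common frame and cannot tell their two neighbors apart.
\item For the unit speed rule, both bounds hold, up to constants, for planar chains with fixed ends (Theorem \ref{th:anchored}).
\item With the limited visibility sensing of \cite{BB}, but in $\R^3$, every rule that agrees with the planar bisector rule on coplanar views has trajectories of duration $\Omega(R\sqrt{\log N})$ (Theorem \ref{th:space}).
\end{itemize}

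We mention only the work closest to ours. The continuous time chain model is due to Degener, Kempkes, Kling and Meyer auf der Heide \cite{DKKM10,DKKM15}, who call the unit speed rule Move-on-Bisector. For planar chains with links of length at most $1$ and fixed ends $A,B$, they proved the time bound $O(\min\{N,(\mathrm{OPT}+|A-B|)\log N\})$, where $\mathrm{OPT}$ is the time needed with full information. For planar gathering with visibility range $1$, Kempkes, Kling and Meyer auf der Heide \cite{KKM} proved the bound $O(\min\{N,\mathrm{OPT}\log\mathrm{OPT}\})$, which we do not improve. Braun, Castenow and Meyer auf der Heide \cite{BCM} extended the rule to $\R^3$ and obtained $O(RN^{3/2})$. Gathering of closed chains in discrete rounds is studied in \cite{CHJKM}. To our knowledge, the logarithm of \cite{DKKM10} had not been reduced, and the competitive ratio of the unit speed rule was not known to be unbounded in any of these settings.

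Our upper bound replaces the perimeter by the length of the chain as seen through a random exponential function. This is a weighted form of the classical method of averaging over projections, used by Milnor \cite{Milnor} for total curvature. For the lower bound we run the dynamics backward and fold the chain again and again, in the spirit of Nash's corrugations \cite{Nash}, so that all its corners keep moving almost tangentially to circles about the origin. That $k$ tangential unit steps lead only a distance $\sqrt{k}$ away is the idea behind Spencer's balancing game \cite{Spencer}, which Kohn and Serfaty \cite{KS} connected to motion by curvature.

\section{The gathering problem}

A \emph{closed chain} consists of agents $P_1,\dots,P_N\in\R^d$, $d\ge2$, with indices taken modulo $N$. Consecutive agents that coincide merge and act as one from then on. Agents that are not consecutive do not interact. Agent $j$ senses the two unit vectors
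\[
u_j^{\pm}=\frac{P_{j\pm1}-P_j}{|P_{j\pm1}-P_j|}.
\]
Let $\psi_j\in[0,\pi]$ be the angle between them. We call the agent a \emph{corner} if $\psi_j<\pi$, and \emph{straight} otherwise. The corners are the vertices of a polygon, and they move according to
\begin{equation}\label{eq:rule}
\frac{dP_j}{dt}=g(\psi_j)\,b_j,\qquad b_j=\frac{u_j^++u_j^-}{|u_j^++u_j^-|},
\end{equation}
where the \emph{speed law} $g:[0,\pi]\to[-1,1]$ is Lipschitz. Following \cite{DKKM10}, a straight agent stays straight. It rides on its edge of the polygon, dividing it in a constant ratio, so its speed is also at most $1$.

The choice $g\equiv1$ is the unit speed rule of \cite{GWB,DKKM10}. The choice $g(\psi)=\cos(\psi/2)$ gives the corners the velocity $\frac12(u^++u^-)$ of \cite{BB}. More generally, suppose that the velocity of a corner is a function of the unordered pair $\{u^+,u^-\}$ and commutes with rotations and reflections. Then it is fixed by every symmetry of the pair, so it has the form (\ref{eq:rule}) for some function $g$.

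We write $L(t)$ for the length of the polygon and $T\le\infty$ for the time at which it becomes a point. We write $R>0$ for the radius of the smallest ball containing the initial positions. No motion with speeds at most $1$ gathers the agents before time $R$, and contracting them toward the center of that ball gathers them at time $R$.

\subsection{The motion is well defined}

As long as all edges have positive length and all angles of the polygon are smaller than $\pi$, (\ref{eq:rule}) is a locally Lipschitz system for the corners. If its maximal solution ends at a finite time, the positions have a limit, because speeds are bounded. In the limit an edge has vanished or a corner has become straight, and the motion continues with fewer corners. Hence every chain has a unique evolution, with at most $N$ such events.

We have $\ip{b_j}{u_j^\pm}=\cos(\psi_j/2)\ge0$. So when $g\ge0$ no edge grows, and neither does the distance between consecutive agents. If these distances start within a visibility range, they remain within it. The dynamics is invariant under scaling space and time by the same factor, so the value of this range plays no role for chains.

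\subsection{Gathering in time $O(R\sqrt{\log N})$}

\begin{theorem}\label{th:upper}
Let $g\equiv1$. Every closed chain of $N$ agents in $\R^d$ satisfies
\begin{equation}\label{eq:decay}
L(t)\le L(0)\Big(1+\frac tR\Big)\exp\Big(-\frac{t^2}{\pi R^2}\Big)
\end{equation}
for all $t\ge0$, and gathers at a time
\[
T\le R\big(\sqrt{\pi\ln N}+2\big).
\]
\end{theorem}

\begin{proof}
Put the origin at the center of the smallest ball containing the initial positions. Fix $s>0$, let $G$ be a centered Gaussian vector in $\R^d$ with covariance $s^2I$, and set
\[
F(x)=e^{\ip Gx},\qquad \mu=s\sqrt{2/\pi}.
\]
Our Lyapunov function is
\begin{equation}\label{eq:phi}
\Phi=\sum_j\E\,\big|F(P_{j+1})-F(P_j)\big|.
\end{equation}
It is continuous in time. Since $F$ is monotone along every segment, straight and merged agents can be omitted from the sum, and we let $j$ run over the corners.

Define
\[
S_j=\sgn\ip G{u_j^+}+\sgn\ip G{u_j^-},\qquad
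\Psi=\sum_j\E\big[F(P_j)\,|S_j|\big].
\]
The sign of $F(P_{j\pm1})-F(P_j)$ is that of $\ip G{u_j^\pm}$. Collecting the terms of (\ref{eq:phi}) at each corner therefore gives
\begin{equation}\label{eq:parts}
\Phi=-\sum_j\E\big[F(P_j)S_j\big]\le\Psi.
\end{equation}
At any fixed time between events these signs are almost surely nonzero, so dominated convergence gives
\[
\frac{d\Phi}{dt}=-\sum_j\E\big[F(P_j)\,S_j\,\ip G{b_j}\big].
\]
The following inequality is proved in Appendix 1. Its constant depends neither on the angle of the corner nor on its position.

\begin{lemma}\label{lem:gauss}
For every corner, $\E\big[F(P_j)S_j\ip G{b_j}\big]\ge\mu\,\E\big[F(P_j)|S_j|\big]$.
\end{lemma}

Summing over the corners yields
\begin{equation}\label{eq:diss}
\frac{d\Phi}{dt}\le-\mu\Psi,
\end{equation}
and by (\ref{eq:parts}) we get $\Phi(t)\le e^{-\mu t}\Phi(0)$.

Next we compare $\Phi$ with the length. Completing the square in the Gaussian density gives
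\begin{equation}\label{eq:shift}
\E\big[F(x)H(G)\big]=e^{s^2|x|^2/2}\,\E\,H(G+s^2x)
\end{equation}
for every measurable $H\ge0$. Hence an edge with unit direction $u$ contributes to $\Phi$ the amount
\[
\int_{\rm edge}\E\big[F(x)\,|\ip Gu|\big]\,d\ell
=\int_{\rm edge}e^{s^2|x|^2/2}\,\E\,\big|\ip Gu+s^2\ip xu\big|\,d\ell .
\]
The function $a\mapsto\E|\ip Gu+a|$ is even, convex and $1$-Lipschitz, and it equals $\mu$ at $0$. It follows that
\[
\Phi(t)\ge\mu L(t),\qquad \Phi(0)\le(\mu+s^2R)\,e^{s^2R^2/2}L(0).
\]
Therefore
\[
L(t)\le L(0)\Big(1+\frac{s^2R}{\mu}\Big)e^{s^2R^2/2-\mu t}.
\]
This holds for every $s>0$. The choice $s=\sqrt{2/\pi}\,t/R^2$ gives (\ref{eq:decay}).

To finish, let $\theta_j=\pi-\psi_j$ be the turning angles. Fenchel's inequality states that $\sum_j\theta_j\ge2\pi$ for every closed polygon in $\R^d$ (see \cite{Milnor}). So between events, until the agents gather,
\[
\frac{dL}{dt}=-\sum_j2\sin\frac{\theta_j}2\le-\frac2\pi\sum_j\theta_j\le-4 .
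\]
Thus $T\le t+L(t)/4$ for every $t$. Take $t=R(x+1)$ with $x=\sqrt{\pi\ln N}$. Since $L(0)\le2RN$, inequality (\ref{eq:decay}) gives
\[
\frac{L(t)}4\le R\Big(1+\frac x2\Big)e^{-(2x+1)/\pi}\le R,
\]
and so $T\le R(x+2)$.
\end{proof}

\subsection{No speed law does better}

\begin{theorem}\label{th:lower}
For every Lipschitz speed law $g:[0,\pi]\to[-1,1]$ there is a constant $c>0$ such that, for all sufficiently large $N$, some closed chain of $N$ agents in the plane has
\[
T\ge c\,R\sqrt{\ln N}.
\]
\end{theorem}

\begin{proof}
Straight agents can be added to a chain without changing $T$ or $R$. So it suffices to find examples with at most $N$ agents. We first dispose of the laws that are not everywhere positive.

If $g(\pi)\le0$, take a regular $N$-gon. It stays regular, and its radius decreases at the rate $g(\pi-2\pi/N)\le C/N$, where $C>0$ depends on $g$. Hence $T\ge RN/C$. This case includes $g(\psi)=\cos(\psi/2)$, and no straight agents occur in it.

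If $g(\pi-\theta)=0$ for some $\theta\in(0,\pi]$, choose $m$ with $m\theta\ge2\pi$. Consider the cyclic sequence of edge directions $0,\theta,\dots,m\theta,(m-1)\theta,\dots,\theta$. These directions lie in no closed half-plane, unless $\theta=\pi$, when they form an opposite pair. In both cases some choice of positive lengths closes the polygon. All its angles equal $\pi-\theta$, so it never moves and $T=\infty$.

In the remaining case, $\gamma\le g\le1$ for some $\gamma>0$. We build a slow evolution backward in time.

\emph{Zigzag coordinates.} Identify the plane with $\mathbb C$. Let $Q_0,\dots,Q_m$ be a polygon which is either closed, with $m$ even and indices modulo $m$, or has both ends held fixed. The second option is for use in Section 3. Write
\[
Q_j-Q_{j-1}=(-1)^j\,l_j\,e^{\ii\alpha_j},\qquad l_j>0,\quad \alpha_j\in\R,
\]
and call $\alpha_j$ the \emph{inclination} of edge $j$. If $|\alpha_{j+1}-\alpha_j|<\pi$, then $Q_j$ is a corner with angle $|\alpha_{j+1}-\alpha_j|$ and bisector $(-1)^{j+1}e^{\ii(\alpha_j+\alpha_{j+1})/2}$. With time reversed, the rule (\ref{eq:rule}) becomes
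\begin{equation}\label{eq:back}
\dot Q_j=(-1)^j\,g_j\,e^{\ii(\alpha_j+\alpha_{j+1})/2},
\end{equation}
where $g_j=g(|\alpha_{j+1}-\alpha_j|)$, and $g_j=0$ at a fixed end.

In forward time a Z-shaped fold can straighten out and disappear. In reversed time we may therefore create such a fold in any edge. The next lemma, proved in Appendix 2, says that one fold per edge suffices to turn all edges toward prescribed inclinations.

\begin{lemma}\label{lem:fold}
There are $\varepsilon_0>0$ and $\kappa\in(0,\frac12)$, depending only on $\gamma$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $\eta=\kappa\varepsilon$ and $\tau>0$. Suppose that real numbers $\varphi_j$ are given and that, for all $j$,
\[
\gamma\tau/4\le l_j\le4\tau,\qquad|\alpha_j-\varphi_j|<\varepsilon,\qquad|\varphi_{j+1}-\varphi_j|\le\eta .
\]
Then every edge can be cut into three pieces, and the resulting polygon moved by (\ref{eq:back}) for a time $\tau$, so that:
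\begin{enumerate}
\item[(a)] after the initial instant, every vertex other than a fixed end is a corner;
\item[(b)] the inclinations of the two outer pieces of edge $j$ stay within $2\varepsilon$ of $\varphi_j$;
\item[(c)] at the end, all three pieces of edge $j$ have lengths in $[\gamma\tau/4,4\tau]$ and inclinations within $\varepsilon-2\eta$ of $\varphi_j$.
\end{enumerate}
\end{lemma}

\emph{The iteration.} Let $k$ be a large integer and set
\[
\varepsilon=(6\kappa k)^{-1/2},\qquad\eta=\kappa\varepsilon,\qquad\tau=\eta/8 .
\]
Start from the closed polygon with the two vertices $Q_0=1+\ii\tau/2$ and $Q_1=1-\ii\tau/2$. Both its edges have inclination $\pi/2$. We apply Lemma \ref{lem:fold} in $k$ successive stages.

For a point $z$ of the polygon let $\varphi(z)=\pi/2+\arg z$. This is the direction of the tangent at $z$ to the circle about the origin. The argument is chosen continuously along the polygon and in time, which is possible as long as the polygon avoids the origin. At the start of each stage we let $\varphi_j$ be the value of $\varphi$ at the midpoint of edge $j$. We claim that after $n\le k$ stages
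\begin{equation}\label{eq:inv}
\gamma\tau/4\le l_j\le4\tau,\qquad|\alpha_j-\varphi_j|<\varepsilon,\qquad\big||Q_j|-1\big|\le\tau^2+11n\varepsilon\tau .
\end{equation}
Since $11k\varepsilon\tau=11/48$, the last bound is less than $1/4$ when $k$ is large.

The claim holds for $n=0$. Assume it for some $n<k$. Every point of the polygon is within $2\tau$ of a vertex, and it moves by at most $\tau$ in one stage. So the next stage takes place in the region $|z|\ge1/2$, where $\varphi$ changes along any path by at most twice its length. Consecutive midpoints are joined by a path of length at most $4\tau$. Hence $|\varphi_{j+1}-\varphi_j|\le8\tau=\eta$, and the lemma applies.

Throughout the stage, $\varphi$ stays within $6\tau<\eta$ of $\varphi_j$ on all three pieces of edge $j$. Together with (c), this restores the first two conditions of (\ref{eq:inv}). By (b) and (\ref{eq:back}), an old vertex moves along a line that makes an angle at most $2\varepsilon+2\eta\le3\varepsilon$ with the tangent direction. Its distance from the origin therefore changes by at most $3\varepsilon\tau$. At the end of the stage each new vertex is joined to an old one by an edge of length at most $4\tau$, which is everywhere within an angle $\varepsilon$ of the tangent direction. So the distances of these two vertices from the origin differ by at most $4\varepsilon\tau$. This proves the third condition, and the claim.

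After $k$ stages we have a closed polygon with $2\cdot3^k$ vertices in the disc $|z|\le5/4$. Place an agent at each vertex and let time run forward. By (a) and the uniqueness of the evolution, the chain retraces the $k$ stages. At the end of each of them, the vertices created in that stage become straight and have no further influence. At time $k\tau$ the chain is still a doubled segment of length $\tau$. Hence
\[
T\ge k\tau=\frac18\sqrt{\frac{\kappa k}6},\qquad R\le\frac54 .
\]
Taking the largest $k$ with $2\cdot3^k\le N$ completes the proof.
\end{proof}

\section{Generalizations}

\subsection{Chains with fixed ends}

We turn to the problem of \cite{DKKM10}. The agents $P_1=A$ and $P_N=B$ are stationary, the others follow (\ref{eq:rule}) with $g\equiv1$, and an agent that merges with an end stays there. Now $T$ is the time at which the last corner disappears, and $R$ is the largest initial distance of an agent from the midpoint of $AB$. The optimal time for bringing the agents to the segment $AB$ satisfies $R-|A-B|/2\le\mathrm{OPT}\le2R$. So the quantity $\mathrm{OPT}+|A-B|$ of \cite{DKKM10} lies between $R$ and $4R$.

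\begin{theorem}\label{th:anchored}
Under the unit speed rule, every planar chain of $N\ge3$ agents with fixed ends has
\[
T\le R\big(2\sqrt{\ln N}+12\big).
\]
There is a constant $c>0$ such that, for all sufficiently large $N$, some such chain has $T\ge cR\sqrt{\ln N}$.
\end{theorem}

\begin{proof}
For the lower bound, repeat the iteration in the proof of Theorem \ref{th:lower}, starting from a single edge with fixed ends $1\pm\ii\tau/2$. This gives $3^k+1$ agents with $R\le9/4$ and $T=k\tau$.

For the upper bound, put the origin at the midpoint of $AB$ and take $s=\sqrt{\ln N}/R$. Define $\Phi$ by summing over the edges and $\Psi$ by summing over the corners, as before, and let
\[
\tilde\Phi=\Phi-\E F(A)-\E F(B).
\]
The computation (\ref{eq:parts}) now has two end terms, bounded by $\E F(A)$ and $\E F(B)$. So $\tilde\Phi\le\Psi$. The ends do not move, so (\ref{eq:diss}) still holds and
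\[
\frac{d\tilde\Phi}{dt}\le-\mu\Psi\le-\mu\tilde\Phi .
\]
The triangle inequality gives $\Phi\ge\E|F(A)-F(B)|$. Since $F(A)F(B)=1$, we obtain
\[
\tilde\Phi\ge-2\,\E\min\{F(A),F(B)\}\ge-2 .
\]
Initially $\tilde\Phi\le2Ne^{s^2R^2/2}=2N^{3/2}$. Hence $\tilde\Phi(t_1)\le2$ at the time $t_1=3\ln N/(2\mu)$, and
\[
\int_{t_1}^\infty\Psi\,dt\le\frac4\mu .
\]
The variable $|S_j|$ is unchanged by $G\mapsto-G$, and it equals $2$ with probability $\theta_j/\pi$. Thus
\[
\Psi=\sum_j\E\big[\cosh\ip G{P_j}\,|S_j|\big]\ge\frac2\pi\sum_j\theta_j .
\]
So after $t_1$, the total turning $\sum_j\theta_j$ exceeds $1$ for a total time of at most $2\pi/\mu$.

It remains to bound the time during which $0<\sum_j\theta_j\le1$. Let $e$ be a unit normal to a line through $A$ and $B$, and consider the width
\[
W=\max_j\ip e{P_j}-\min_j\ip e{P_j}.
\]
At a corner where the maximum is attained, $\ip e{u_j^\pm}\le0$. So its bisector is within an angle $\theta_j/2$ of $-e$. The corresponding statement holds for the minimum, and hence $W$ never increases. If $0<\sum_j\theta_j\le1$, the chain does not lie on a line, so one of the two extreme values is not attained at $A$ or $B$. At almost every such time, $dW/dt\le-\cos\frac12<-\frac12$. Since $W(0)\le2R$, these times add up to at most $4R$. Altogether,
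\[
T\le\frac{\frac32\ln N+2\pi}{\mu}+4R\le R\big(2\sqrt{\ln N}+12\big).\qedhere
\]
\end{proof}

\subsection{Limited visibility in space}

Now suppose, as in \cite{BB}, that there are no prescribed links. Each agent senses the bearings of all agents at distance at most $V$, and coinciding agents merge. The agents live in $\R^3$, and $R$ is again the radius of their smallest enclosing ball.

Fix a Lipschitz speed law $g$ with $0<g\le1$ on $[0,\pi)$. We say that a rule \emph{extends the planar bisector rule} if it acts as follows on every agent that lies in one plane with all its visible neighbors. If these neighbors lie in a sector of angle less than $\pi$, the agent moves with speed $g(\psi)$ along the bisector of the smallest such sector, whose angle is $\psi$. Otherwise it stays put. We require nothing for other views. An example, with $g\equiv1$, is to move at unit speed in the direction that minimizes the largest angle to a visible neighbor, whenever that angle is acute (compare \cite{BCM}).

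Such rules may be discontinuous. By an \emph{exact trajectory} we mean a motion in which, at every instant, the right derivative of every position is the velocity that the rule prescribes.

\begin{theorem}\label{th:space}
There are a constant $c>0$ and constellations in $\R^3$ with connected visibility graph, arbitrarily large $N$ and $\ln(R/V)=\Theta(\ln N)$, with the following property. Every rule that extends the planar bisector rule has an exact trajectory from the constellation that does not gather before time $cR\sqrt{\ln N}$.
\end{theorem}

\begin{proof}
We place the agents along a tree whose depth is much larger than its diameter. The following lemma is proved in Appendix 3.

\begin{lemma}\label{lem:tree}
Let $k$ be sufficiently large and $\rho=8^{-k}$. There is a tree in $\R^3$, with straight edges of length $1$, contained in a ball of radius $\sqrt{7k}$, such that:
\begin{enumerate}
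\item[(a)] the root has two opposite edges, and every leaf is $k$ edges away from it;
\item[(b)] every other inner vertex has three coplanar edges at angles of $120^\circ$;
\item[(c)] edges without a common vertex are at least $\rho^3$ apart.
\end{enumerate}
\end{lemma}

Let $V=\rho^3/8$, and put agents at the vertices and along all edges at spacing $V$. Then $\ln N$ and $\ln(R/V)$ are both $\Theta(k)$. Two points on different edges of a junction, at distances $p,q>0$ from it, are $\sqrt{p^2+pq+q^2}>\max\{p,q\}$ apart. Together with (c), this shows that only agents that are consecutive along the tree see each other. All views are coplanar, and only the agents at the leaves move. We call the moving agents \emph{tips}.

A tip runs along its edge and absorbs the agents that it meets. The two tips above a junction $J$ approach it symmetrically, and first see each other at distance $V/\sqrt3$ from $J$. Use coordinates in the plane of the junction, with $J$ at the origin and the parent edge on the negative $x$-axis. The tips are at $(x,\pm y)$ with $x,y>0$. Let $r=\sqrt{x^2+y^2}$.

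Each tip now sees $J$ and the other tip. The upper one moves in the direction of $-(x,y)/r-(0,1)$. This vector is orthogonal to the gradient of $r-y$, so $r-y$ keeps its positive value, and $x$ stays positive. The angle at the tip is at most $\pi/2$, so $y$ decreases at a rate bounded away from zero. Hence the tips merge in finite time on the positive $x$-axis. Meanwhile $J$ remains surrounded. The tips stay within $V$ of $J$ and farther than $V$ from the agent at $(-V,0)$, so they see no one else. The merged tip then moves straight to $J$, absorbs it, and continues along the parent edge.

All junctions of one generation go through this process simultaneously. We have thus described an exact trajectory, in which all views stay coplanar and only tips move. Each of the $k$ generations takes time at least $1$. Since $R\le\sqrt{7k}$, the gathering time is at least $k\ge R\sqrt{k/7}$.
\end{proof}

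\section{Concluding remarks}

On closed chains, the unit speed bisector rule loses a factor of order exactly $\sqrt{\log N}$ against fully informed agents, and no Lipschitz speed law loses less. The upper bound comes from a Gaussian decay of the length in time. The lower bound comes from chains with exponentially many folds, which disappear one generation after another while the chain shrinks only slowly.

We have not settled the planar limited visibility model of \cite{BB}, where we know no better competitive ratio than the logarithmic one of \cite{KKM}. Our Lyapunov argument needs every corner to move along its own bisector, and a third visible neighbor can prevent this. Our slow examples need edges that pass one another without interacting, which cannot happen in a planar visibility graph. For limited visibility in $\R^3$ we have proved only the lower bound. It shows that a proof of a constant ratio in the plane, if there is one, cannot carry over to space.

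\newpage
\begin{center}
{\bf Appendix 1 : Proof of Lemma \ref{lem:gauss}}
\end{center}

We drop the index $j$. Write $u^\pm=\cos(\psi/2)\,b\pm\sin(\psi/2)\,n$, with $n$ a unit vector orthogonal to $b$. Let $X=\ip Gb$ and $Y=\ip Gn$. Almost surely, $S=2\sgn X$ on the event
\[
\mathcal A=\{|X|>\tan(\psi/2)\,|Y|\},
\]
and $S=0$ outside it. Let $\mathbb P'$ be the probability measure with density $F(P)/\E F(P)$, and let $\E'$ be its expectation. We must show that
\[
\E'\big[|X|\,\mathbf 1_{\mathcal A}\big]\ge\mu\,\mathbb P'(\mathcal A).
\]
By (\ref{eq:shift}), under $\mathbb P'$ the vector $G$ is Gaussian with mean $s^2P$ and covariance $s^2I$. So $X$ and $Y$ are still independent. Also $\E'|X|\ge\mu$, since shifting a centered Gaussian variable cannot decrease its mean absolute value. Conditioning a variable to exceed a threshold cannot decrease its mean, so for every $a\ge0$,
\[
\E'\big[|X|\,\mathbf 1_{\{|X|>a\}}\big]\ge\E'|X|\;\mathbb P'(|X|>a)\ge\mu\,\mathbb P'(|X|>a).
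\]
Apply this with $a=\tan(\psi/2)|Y|$ and average over $Y$. \qed

\bigskip
\begin{center}
{\bf Appendix 2 : Proof of Lemma \ref{lem:fold}}
\end{center}

By scaling we may take $\tau=1$. In this appendix $t$ denotes reversed time. From (\ref{eq:back}),
\[
\frac d{dt}\big(l_je^{\ii\alpha_j}\big)=g_{j-1}e^{\ii(\alpha_{j-1}+\alpha_j)/2}+g_je^{\ii(\alpha_j+\alpha_{j+1})/2}.
\]
Equivalently,
\begin{align}
\dot l_j&=g_{j-1}\cos\frac{\alpha_{j-1}-\alpha_j}2+g_j\cos\frac{\alpha_{j+1}-\alpha_j}2,\label{eq:l}\\
l_j\dot\alpha_j&=g_{j-1}\sin\frac{\alpha_{j-1}-\alpha_j}2+g_j\sin\frac{\alpha_{j+1}-\alpha_j}2.\label{eq:a}
\end{align}
For very short edges we use the square root $\omega_j=\sqrt{l_j}\,e^{\ii\alpha_j/2}$, which obeys
\begin{equation}\label{eq:w}
2|\omega_j|\,\dot\omega_j=g_{j-1}e^{\ii\alpha_{j-1}/2}+g_je^{\ii\alpha_{j+1}/2}.
\end{equation}
Extend $g$ by the value $g(\pi)$ to arguments larger than $\pi$. The system is then locally Lipschitz wherever all lengths are positive.

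Set
\[
K=\frac{15}\gamma,\qquad c_1=\frac{\gamma^2e^{-K}}{40},\qquad c_2=\frac{\gamma e^{-K}}{16},\qquad\kappa=\frac{c_1c_2}{K+2},\qquad\delta=c_1\varepsilon .
\]
We take $\varepsilon_0<1$ small enough, in terms of $\gamma$, for the small angle estimates below.

\emph{The fold.} Let $\sigma_j=-1$ if $\alpha_j\ge\varphi_j$, and $\sigma_j=1$ otherwise. Cut edge $j$ into three pieces with lengths
\[
(l_j-\delta^2)/2,\qquad\delta^2,\qquad(l_j-\delta^2)/2,
\]
and give them the inclinations $\alpha_j$, $\alpha_j+\sigma_j\pi$, $\alpha_j$. The pieces receive the indices $3j-2$, $3j-1$, $3j$, so these data describe the same curve as before. We solve (\ref{eq:l}) and (\ref{eq:a}) from this initial state.

Let $B(t)=\varepsilon+K\eta t$, which is at most $2\varepsilon$ on $[0,1]$. We work on the maximal interval of times in $[0,1]$, starting at $0$, on which the solution exists and every outer piece satisfies
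\begin{equation}\label{eq:boot}
l>\gamma/10,\qquad|\alpha-\varphi|<B(t).
\end{equation}
Here $l$ and $\alpha$ are the length and inclination of the piece, and $\varphi=\varphi_j$ if it was cut from edge $j$. The outer pieces start with lengths between $\gamma/9$ and $2$. By (\ref{eq:l}), all lengths stay at most $4$.

Fix an edge $j$, write $\sigma=\sigma_j$, and rotate the plane so that its original inclination is $0$. The inclinations of its outer pieces are then at most $3\varepsilon$ in absolute value.

\emph{The middle piece.} Let $\hat\alpha$ be its inclination, and write its square root as $\omega=\ii\sigma\delta+\xi$, so that $\xi(0)=0$. By (\ref{eq:w}), $\dot\xi$ is a positive combination of the two vectors $e^{\ii\alpha/2}$ of the outer pieces. So for $t>0$,
\[
\xi=|\xi|e^{\ii\beta/2},
\]
where $\beta(t)$ lies between the smallest and the largest inclination taken by these two pieces during $[0,t]$. In particular $|\beta|\le3\varepsilon$ and $|\beta-\varphi|\le B(t)$. Since $\xi$ is almost real,
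\[
|\omega|\ge\tfrac12\max\{\delta,|\xi|\}.
\]
Let $x=\operatorname{Re}\xi=\operatorname{Re}\omega$. By (\ref{eq:w}),
\[
\frac{0.9\,\gamma}{|\omega|}\le\dot x\le\frac1{|\omega|}.
\]
The upper bound gives $x\dot x\le1$, so $x^2\le2$. Using this first, and then the lower bound, we obtain
\begin{equation}\label{eq:mid}
|\xi|\le\frac32,\qquad|\omega|\le2,\qquad|\xi|\ge\frac{\gamma t}3,\qquad\int_0^t\frac{dt'}{|\omega|}\le\frac2\gamma .
\end{equation}

For an outer piece of edge $j$ with inclination $\alpha$, the real and imaginary parts of $\omega e^{-\ii\alpha/2}$ are
\begin{align}
|\omega|\cos\frac{\hat\alpha-\alpha}2&=|\xi|\cos\frac{\beta-\alpha}2+\sigma\delta\sin\frac\alpha2,\label{eq:cos}\\
|\omega|\sin\frac{\hat\alpha-\alpha}2&=|\xi|\sin\frac{\beta-\alpha}2+\sigma\delta\cos\frac\alpha2.\label{eq:sin}
\end{align}

\emph{All moving vertices are corners.} By (\ref{eq:a}) and (\ref{eq:boot}), $|\alpha|\le20t/\gamma$. So the right side of (\ref{eq:cos}) is at least $\gamma t/4-10\delta t/\gamma$. This is positive for $t>0$, because $\delta<\gamma^2/40$. Since $|\hat\alpha-\alpha|=\pi$ at $t=0$, continuity gives $|\hat\alpha-\alpha|<\pi$ for $t>0$. At an old vertex the two inclinations differ by at most $4\varepsilon+\eta<\pi$. Hence every moving vertex is a corner for $t>0$, and by (\ref{eq:l}) no length decreases.

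\emph{The outer pieces.} For an outer piece of edge $j$ consider the margin
\[
y=B(t)-(\alpha-\varphi)>0 .
\]
The inclination of its neighbor across the old vertex, if there is one, exceeds $\alpha$ by at most $y+\eta$. Also $\beta-\alpha\le y$ and $|\xi|\le2|\omega|$. Substituting (\ref{eq:sin}) into (\ref{eq:a}), we get
\[
\dot\alpha\le\frac1l\Big(\frac{y+\eta}2+y\Big)+\sigma p\le K(y+\eta)+\sigma p,
\qquad p=\frac{\hat g\,\delta\cos(\alpha/2)}{l\,|\omega|},
\]
where $\hat g\in[\gamma,1]$ is the speed of the new vertex of this piece. Therefore
\[
\dot y\ge-Ky-\sigma p .
\]
By (\ref{eq:boot}) and (\ref{eq:mid}), $p\ge\gamma\delta/16$ and $\int_0^tp\,dt'\le20\delta/\gamma^2$. If $\sigma=-1$, integration gives
\begin{equation}\label{eq:minus}
y(t)\ge e^{-K}y(0)+c_2\delta t .
\end{equation}
If $\sigma=1$, then $y(0)\ge\varepsilon$ by the choice of $\sigma$, and
\begin{equation}\label{eq:plus}
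y(t)\ge e^{-K}\varepsilon-\frac{20\delta}{\gamma^2}=\frac{20\delta}{\gamma^2}.
\end{equation}
The other margin, $B(t)+(\alpha-\varphi)$, obeys the same two bounds with the cases $\sigma=\pm1$ exchanged.

So both margins stay bounded away from zero, and all lengths stay at least as large as they started. The conditions (\ref{eq:boot}) therefore cannot fail, and the solution exists on all of $[0,1]$. This proves (a) and (b).

\emph{The final state.} At $t=1$, (\ref{eq:minus}) and (\ref{eq:plus}) show that every outer piece has
\[
|\alpha-\varphi|\le B(1)-c_2\delta .
\]
For the middle piece, $\omega$ lies in the right half-plane, so
\[
\hat\alpha-\beta=2\arg\big(1+\ii\sigma\delta/\xi\big).
\]
At $t=1$ we have $\gamma/3\le|\xi|\le3/2$. Since $\xi$ is almost real and $\delta$ is small,
\[
\delta\le\sigma(\hat\alpha-\beta)\le7\delta/\gamma .
\]
If $\sigma=-1$, this gives $\hat\alpha-\varphi\le B(1)-\delta$. If $\sigma=1$, then (\ref{eq:plus}) holds at all times for both outer pieces. So $\beta-\varphi\le B(1)-20\delta/\gamma^2$, and again $\hat\alpha-\varphi\le B(1)-\delta$. The lower bound on $\hat\alpha-\varphi$ is symmetric. Since $c_2\delta=(K+2)\eta$, all three inclinations end within
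\[
B(1)-c_2\delta=\varepsilon-2\eta
\]
of $\varphi$.

Finally, for $t\ge1/2$ we have $|\xi|\ge\gamma/6$, which is much larger than $\delta$. So the angles at the new vertices are then less than $\pi/2$. Every piece has a new vertex as an end, so by (\ref{eq:l}) it grows at a rate of at least $\gamma/2$ during $[\frac12,1]$. Its final length thus lies in $[\gamma/4,4]$. This proves (c). \qed

\bigskip
\begin{center}
{\bf Appendix 3 : Proof of Lemma \ref{lem:tree}}
\end{center}

Start with two opposite unit edges at the origin. Suppose that a vertex $x$ of depth less than $k$ has been reached by an edge with direction $u$. Choose a unit vector $w\perp u$ with $|\ip xw|\le1$, and attach two unit edges with directions
\[
u_\pm=\tfrac12u\pm\tfrac{\sqrt3}2w .
\]
This ensures (a) and (b).

\emph{The radius.} The new vertices $x_\pm=x+u_\pm$ satisfy
\[
\ip{x_\pm}{u_\pm}\le\tfrac12\ip xu+2 .
\]
So by induction $\ip xu\le4$ at every vertex other than the root. Hence
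\[
|x_\pm|^2\le|x|^2+\ip xu+\sqrt3+1\le|x|^2+7,
\]
and the tree lies in the ball of radius $\sqrt{7k}$. In particular, the admissible vectors $w$ always fill an arc of length at least $1/\sqrt{7k}$ on the unit circle orthogonal to $u$.

\emph{The separation.} We attach the pairs of edges one vertex at a time, and maintain three conditions:
\begin{itemize}
\item distinct vertices are at least $\rho$ apart;
\item each vertex is at least $\rho^2$ from each edge of which it is not an end;
\item edges without a common vertex are at least $\rho^3$ apart.
\end{itemize}
The two new edges and their ends satisfy these conditions among themselves. We bound the measure of the vectors $w$ excluded by one existing vertex or edge.

A new vertex runs over a circle of radius $\sqrt3/2$ as $w$ varies. It is within $\rho$ of a given point, or within $\rho^2$ of a given line, only on a set of measure $O(\rho)$.

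An old vertex $z\ne x$ is at least $\rho$ from $x$. A new edge can pass within $\rho^2$ of it only if its direction is within $O(\rho)$ of the direction of $z-x$. This also excludes a set of measure $O(\rho)$.

An old edge that does not end at $x$ is at least $\rho^2$ from $x$. Let $n$ be a unit normal to a plane containing this edge and $x$. A new edge can pass within $\rho^3$ of the old one only if $\ip n{u_\pm}=O(\rho)$. In a suitable angular coordinate $\vartheta$ for $w$, we have $\ip n{u_\pm}=a+a'\cos\vartheta$ with $|a|+|a'|\ge1/2$. So this excludes a set of measure $O(\sqrt\rho)$.

There are fewer than $2^{k+2}$ vertices and edges. The total excluded measure is thus $O(2^k\sqrt\rho)=O(2^{-k/2})$. For large $k$ this is less than $1/\sqrt{7k}$, so an admissible $w$ preserving the three conditions always exists. This proves (c). \qed

\end{document}
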